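\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\lem}{\bar{\mathcal{L}}_{em}}
\newcommand{\lpop}{\bar{\mathcal{L}}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\sbar}{\bar{\sigma}}
\newcommand{\mm}{\mathrm{m}_2^2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the full error analysis\\ for diffusion-based generative models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, He and Tao bound the generation error of a variance exploding diffusion model by joining two results: exponential convergence of gradient descent for denoising score matching with a deep ReLU network, and a Kullback--Leibler bound for the sampler. We give short proofs of both, and of the combined bound, from textbook facts about Gaussian variables. The training proof uses no semi-smoothness theorem and imports no lemma about neural networks. It rests on the observation that flipping a prescribed set of ReLU gates is a low-rank change under which each random layer still preserves lengths on average. The required width is polynomial in the depth and independent of the accuracy and the loss weighting. The original statements need some corrections, chiefly to the learning rate, and we give counterexamples showing why.
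\end{abstract}

\section{Introduction}

A diffusion model is built in two stages: a network is fitted to the score of noisy data, and the fitted score drives a sampler. Wang, He and Tao~\cite{WHT} analyze the two stages together. Their main result (Theorem~3 there) combines a convergence theorem for gradient descent (GD) on a deep ReLU network (Theorem~1) with a sampling bound for data of finite second moment (Theorem~2).

Most of the difficulty lies in training. The proof in~\cite{WHT} has a five-step geometric lower bound on the gradient, a perturbation analysis of that bound, and a semi-smoothness inequality. It also draws on Lemmas 7.1, 7.4, 8.2 and 8.7, Claim 9.5 and Theorem~4 of Allen-Zhu, Li and Song~\cite{ALS}, whose own argument takes about thirty pages. We replace all of this by five short lemmas, and we keep the same network, initialization and algorithm. The proof has the following parts.
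\begin{itemize}
\item \emph{Stability.} By Gaussian symmetry, one estimate covers the initial gates and every prescribed flip of them. A sparse flip has low rank, so the independent output layer barely sees it. Hence the Jacobian is almost constant near initialization (Lemmas~\ref{lem:flip} and~\ref{lem:stable}).
\item \emph{Conditioning.} Each single row $w$ of a weight matrix satisfies $w^\top Aw\approx\frac2m\tr A$. This computes the tangent kernel without decoupling gates from weights, and the Schur product theorem bounds it below (Lemma~\ref{lem:kernel}).
\item \emph{Training.} GD is then a perturbed linear recursion, whose path length is bounded uniformly in the loss weights (Theorem~\ref{thm:train}).
\item \emph{Sampling and full error.} Bayes' rule and de Bruijn's identity give the error of each sampling step exactly, without stochastic calculus (Theorems~\ref{thm:sample} and~\ref{thm:full}).
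\end{itemize}
Read literally, with universal constants, Theorems~1 and~2 of~\cite{WHT} are false. For example, the printed learning rate can increase the loss in the first step. What we prove is therefore a corrected form. Section~\ref{sec:compare} derives the printed bounds from ours and explains each change. Appendix~\ref{app:concl} discusses limitations.

\subsection{Related works}

\textbf{Sampling.} The sampling proof in~\cite{WHT} adapts the stochastic localization method of Benton et al.~\cite{Benton}. Reeves and Pfister~\cite{RP} showed that such bounds follow in discrete time from an entropy computation and the I-MMSE identity~\cite{GSV}; see also Wainwright~\cite{Wain}. Our sampling proof is their method applied to the integrator of~\cite{WHT}, and we claim no new idea for it.

\textbf{Training.} Han et al.~\cite{Han} and Strasman et al.~\cite{Stras} study score matching by GD and by stochastic GD, respectively, for two-layer networks. We know of no other proof of the deep-network theorem of~\cite{WHT}.

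\textbf{Convergence of neural networks training.} Width polynomial in the depth was obtained in~\cite{ALS,ZCZG}, and recent work~\cite{Zhou} builds on those estimates. Nguyen~\cite{Nguyen} has a short convergence proof, but it trains the output layer and treats the depth as a constant, so it does not cover the present setting.

We reuse several ideas, all proved again below. Deducing convergence from a stable, well-conditioned Jacobian is standard~\cite{Du,OS}. The blockwise net, the secant gates and the count of changed gates come from~\cite{ALS}. The sign symmetry of Gaussian layers is used in~\cite{HN}. The kernel formula is due to Jacot et al.~\cite{Jacot}, with a finite-width version in~\cite{Arora}. Bounding a kernel through its high Hadamard powers is due to Panigrahi et al.~\cite{PSG} and was sharpened by Z.~Song, as described in~\cite{BRS}. That depth improves conditioning is observed in~\cite{Liu}. Path-length bounds for quadratics that ignore the condition number appear in~\cite{GBR}. Our contribution is the pair of shortcuts in Lemmas~\ref{lem:flip} and~\ref{lem:kernel}, together with a convergence argument that is uniform in the weights.

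\subsection{Notations}
The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\circ$ is the entrywise product. A tuple of weight matrices is normed as one long vector. We put $x_+=\max(x,0)$. Positive constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the constants in Assumption~\ref{as:data}. Throughout, $d\ge2$.

\section{Basics of diffusion-based generative models}

\subsection{Forward and backward processes}
The forward process is $dX_t=\sqrt{2\sigma_t^2}\,dB_t$ with $X_0\sim P_0$ on $\R^d$. Thus $X_t$ has the law of $X_0+\sbar_t\xi$, where $\xi\sim\mathcal N(0,I)$ and $\sbar_t^2=2\int_0^t\sigma_u^2\,du$. Call its density $p_t$. Fix times $0<\delta=t_0<\dots<t_N=T$, and put
\[
s_j=\sbar_{t_j}^2,\qquad \Delta_j=s_j-s_{j-1},
\]
where $0<s_0<\dots<s_N$. At the grid times, the exponential integrator for the backward process is
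\begin{equation}\label{eq:sampler}
\bar Y_N\sim\mathcal N(0,s_NI),\qquad
\bar Y_{j-1}\mid \bar Y_j\sim\mathcal N\big(\bar Y_j+\Delta_jS(\theta;t_j,\bar Y_j),\,\Delta_jI\big).
\end{equation}
As in~\cite{WHT}, $q_{T-\delta}$ denotes the law of the output $\bar Y_0$.

\subsection{Denoising score matching}
Let $\varepsilon_j^2=\E\|S(\theta;t_j,X_{t_j})-\nabla\log p_{t_j}(X_{t_j})\|^2$. For arbitrary weights $\lambda_j>0$, define
\[
\lpop(\theta)=\frac12\sum_{j=1}^N\lambda_j\,\E\Big\|S(\theta;t_j,X_0+\sbar_{t_j}\xi)+\frac{\xi}{\sbar_{t_j}}\Big\|^2,\qquad
\bar C=\frac12\sum_{j=1}^N\lambda_j\Big(\E\|\nabla\log p_{t_j}(X_{t_j})\|^2-\frac d{s_j}\Big).
\]
Suppose $Z$ is obtained by adding independent noise $U\sim\mathcal N(0,sI)$ to a random vector, and $Z$ has density $p$. Differentiating the convolution gives Tweedie's formula $\E[U\mid Z]=-s\nabla\log p(Z)$. Orthogonality then gives Vincent's identity~\cite{Vincent}
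\begin{equation}\label{eq:vincent}
\lpop(\theta)+\bar C=\frac12\sum_{j=1}^N\lambda_j\varepsilon_j^2 .
\end{equation}

\section{Error analysis for diffusion-based generative models}

\subsection{Training}

\textbf{Training objective function.} Fix data $x_1,\dots,x_n$ and draw independent $\xi_{ij}\sim\mathcal N(0,I_d)$. The empirical loss is
\[
\lem(\theta)=\frac1{2n}\sum_{i=1}^n\sum_{j=1}^Nf(\theta;i,j),\qquad
f(\theta;i,j)=\lambda_j\Big\|S(\theta;t_j,x_i+\sbar_{t_j}\xi_{ij})+\frac{\xi_{ij}}{\sbar_{t_j}}\Big\|^2 .
\]
The objective of~\cite{WHT} is the case $\lambda_j=w(t_j)(t_j-t_{j-1})\sbar_{t_j}$, where $w$ is their weighting function.

\textbf{Architecture.} The noise level is appended to the input. With $X=(x,\sbar_t)$,
\[
S(\theta;t,x)=W_{L+1}\big(W_L\cdots(W_1(W_0X)_+)_+\cdots\big)_+ ,
\]
where $W_0\in\R^{m\times(d+1)}$, $W_1,\dots,W_L\in\R^{m\times m}$ and $W_{L+1}\in\R^{d\times m}$.

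\textbf{Algorithm.} Only $\theta=(W_1,\dots,W_L)$ is trained, by $\theta^{(k+1)}=\theta^{(k)}-h\nabla\lem(\theta^{(k)})$. The derivative of ReLU at $0$ is taken to be $0$.

\textbf{Initialization.} All entries are independent. They are $\mathcal N(0,2/m)$ in $W_0,\dots,W_L$ and $\mathcal N(0,1/d)$ in $W_{L+1}$.

\begin{assumption}\label{as:data}
$\|x_i\|\asymp\sqrt d$ for all $i$, and $\sbar_T\asymp1$.
\end{assumption}

Write
\[
\Lambda=\sum_j\lambda_j,\qquad \lambda_{\min}=\min_j\lambda_j,\qquad
\tau=\min(1,\sbar_{t_1}),\qquad \mu=\frac{\tau}{\sqrt{\log(2nN)}} .
\]

\begin{theorem}[Convergence of GD]\label{thm:train}
Under Assumption~\ref{as:data}, there are constants $C_0,c_1,c_2$ with the following property. Let $m\ge(2nNdL/\tau)^{C_0}$. With probability at least $1-CnNe^{-cd}$, we have $\lem(\theta^{(0)})\lesssim d\Lambda/\tau^2$ and, for all $0<h\le c_1/(mL\Lambda)$ and all $k\ge0$,
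\begin{equation}\label{eq:rate}
\lem(\theta^{(k+1)})\le\Big(1-c_2\,hmL\mu\,\max\Big\{\frac{\lambda_{\min}}n,\frac{\lambda_{j^*(k)}}{n^2N}\Big\}\Big)\lem(\theta^{(k)}).
\end{equation}
Here $(i^*(k),j^*(k))$ is any maximizer of $f(\theta^{(k)};\cdot,\cdot)$. The iterates converge to a zero of $\lem$.
\end{theorem}

\textbf{Main technical steps.} We show that the Jacobian at initialization has least singular value $\gtrsim\sqrt{mL\mu}$. On a ball of radius $m^{-2/5}$ it varies by only about $m^{2/5}$. GD travels a distance of about $m^{-1/2}$, so it never leaves that ball. Appendix~\ref{app:train} has the proof.

\subsection{Sampling}

\begin{assumption}\label{as:moment}
$\mm=\E\|X_0\|^2<\infty$.
\end{assumption}

Put $\kappa_j=(s_j^2-s_{j-1}s_{j+1})/(s_{j+1}s_j^2)$. The initialization, score and discretization errors are
\begin{gather*}
E_I=\frac{\mm}{s_N},\qquad E_S=\frac12\sum_{j=1}^N\Delta_j\varepsilon_j^2,\\
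E_D=d\sum_{j=1}^N(t_j-t_{j-1})\int_{t_{j-1}}^{t_j}\frac{\sigma_t^4}{\sbar_t^4}\,dt
+\frac{\mm\Delta_N}{2s_N^2}+(\mm+d)\sum_{j=1}^{N-1}(1-e^{-s_j})(\kappa_j)_+ .
\end{gather*}

\begin{theorem}\label{thm:sample}
Under Assumption~\ref{as:moment}, for every schedule and every score model,
\[
\KL(p_\delta\,|\,q_{T-\delta})\le E_I+E_S+E_D .
\]
\end{theorem}
The proof is in Appendix~\ref{app:sample}.

\subsection{Full error analysis}
Let $\theta^*$ be any zero of $\lem$, and let $\theta_{\mathcal F}$ be any network parameter. The minimizers chosen in~\cite{WHT} are special cases. The statistical, estimation and approximation errors are
\begin{gather*}
\epsilon_n=|\lpop(\theta^{(K)})-\lem(\theta^{(K)})+\lem(\theta^*)-\lpop(\theta^*)|,\\
\epsilon_{\rm est}=|\lpop(\theta^*)-\lpop(\theta_{\mathcal F})|,\qquad
\epsilon_{\rm approx}=|\lpop(\theta_{\mathcal F})+\bar C| .
\end{gather*}

\begin{theorem}\label{thm:full}
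Assume the hypotheses of Theorems~\ref{thm:train} and~\ref{thm:sample}, and let $\epsilon_{\rm train}>0$. On the event of Theorem~\ref{thm:train}, $\lem(\theta^{(K)})\le\epsilon_{\rm train}$ as soon as
\begin{equation}\label{eq:K}
hK\ge\frac{n}{c_2\,mL\mu\lambda_{\min}}\log\frac{Cd\Lambda}{\tau^2\epsilon_{\rm train}} .
\end{equation}
Whenever $\lem(\theta^{(K)})\le\epsilon_{\rm train}$, the sampler driven by $\theta^{(K)}$ satisfies
\[
\KL(p_\delta\,|\,q_{T-\delta})\le E_I+E_D+\max_{1\le j\le N}\frac{\Delta_j}{\lambda_j}\,
\big(\epsilon_{\rm train}+\epsilon_n+\epsilon_{\rm est}+\epsilon_{\rm approx}\big).
\]
\end{theorem}
The proof is in Appendix~\ref{app:full}.

\section{Relation to the original statements}\label{sec:compare}

\subsection{Recovering the printed bounds}

\textbf{Training.} For $a_0\in(\frac12,1)$, Theorem~1 of~\cite{WHT} takes $h\asymp h_\star$ and $K\asymp K_\star$, where
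\[
h_\star=\frac{nN}{m\lambda_{\min}},\qquad K_\star=d^{\frac{1-a_0}2}n^2N\log\frac d{\epsilon_{\rm train}} .
\]
With a stable learning rate in place of $h_\star$, we recover its contraction formula and its total training time $h_\star K_\star$.

\begin{corollary}\label{cor:printed}
In Theorem~\ref{thm:train}, suppose that
\begin{equation}\label{eq:noise}
\tau\gtrsim\frac{\sqrt{\log(2nN)}}{nN\,d^{(1-a_0)/2}} .
\end{equation}
Then a width polynomial in $n,N,d,L$ suffices, and there is a constant $C_5>0$ such that for all $k$,
\begin{equation}\label{eq:printed}
\lem(\theta^{(k)})\le\prod_{l=0}^{k-1}\Big(1-C_5\,h\,\lambda_{j^*(l)}\frac{m\,d^{\frac{a_0-1}2}}{n^3N^2}\Big)\lem(\theta^{(0)}).
\end{equation}
Suppose also that $\Lambda\lesssim N$, as in~\cite{WHT}, and $\epsilon_{\rm train}\le1$. Then $\lem(\theta^{(K)})\le\epsilon_{\rm train}$ once $hK\ge Ch_\star K_\star$. If moreover $\Lambda\lesssim N\lambda_{\min}$, $\tau\asymp1$ and $d^{1-a_0}\ge\log^3(2nN)$, then $CK_\star$ steps of size $c_1/(mL\Lambda)$ suffice.
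\end{corollary}

Our width does not depend on $\epsilon_{\rm train}$, the bound holds for all $k$, and the failure probability has exponent $d$ rather than $d^{2a_0-1}$.

\textbf{Sampling.} Our $E_I$ is that of~\cite{WHT}. Our $E_S$ is at most theirs when $\sigma_t$ is nondecreasing, which their proof assumes. Our $E_D$ is theirs with $(\kappa_j)_+$ in place of $\kappa_j$. The two agree when $j\mapsto\log s_j$ is concave. This includes the polynomial schedule~\cite{Karras} and the exponential schedule~\cite{Song} that they study.

\textbf{Full error.} Equation~(4) of~\cite{WHT} rewrites $\|S+\xi/\sbar\|^2$ as $\sbar^{-1}\|\sbar S+\xi\|^2$, where the factor should be $\sbar^{-2}$. After this correction, $\lambda_j=w(t_j)(t_j-t_{j-1})$ and our $\bar C$ is theirs. For nondecreasing $\sigma_t$ we then have $\Delta_j/\lambda_j\le2\sigma_{t_j}^2/w(t_j)$, which gives their coefficient. If the printed objective is kept instead, Theorem~\ref{thm:full} gives the same bound with $w(t)\sbar_t$ replacing $w(t)$ in the coefficient and in $\bar C$.

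\subsection{Why corrections are needed}

\begin{proposition}\label{prop:counter}
There are instances satisfying the assumptions of~\cite{WHT} that show each of the following. The first three hold with probability $1-O(nNe^{-cd})$ at every sufficiently large width.
\begin{enumerate}
\item A step of size $h\asymp h_\star$ can increase the loss.
\item Without a lower bound on $\tau$, inequality~\eqref{eq:printed} fails for every $h>0$.
\item With unbalanced weights, no learning rate allowed in Theorem~\ref{thm:train} reaches $\epsilon_{\rm train}$ in $O(K_\star)$ steps.
\item With $\kappa_j$ in place of $(\kappa_j)_+$, the sum $E_I+E_S+E_D$ can be negative.
\end{enumerate}
\end{proposition}
Appendix~\ref{app:compare} proves the results of this section. The three theorems do not depend on them.

\begin{thebibliography}{99}\small
\bibitem{ALS} Z.~Allen-Zhu, Y.~Li and Z.~Song. A convergence theory for deep learning via over-parameterization. \emph{ICML}, 2019. arXiv:1811.03962.
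\bibitem{Arora} S.~Arora, S.~Du, W.~Hu, Z.~Li, R.~Salakhutdinov and R.~Wang. On exact computation with an infinitely wide neural net. \emph{NeurIPS}, 2019.
\bibitem{BRS} L.~Becchetti, M.~Russo and R.~Skorupinski. Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855, 2026.
\bibitem{Benton} J.~Benton, V.~De Bortoli, A.~Doucet and G.~Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. \emph{ICLR}, 2024.
\bibitem{CS} Y.~Cho and L.~Saul. Kernel methods for deep learning. \emph{NIPS}, 2009.
\bibitem{DS} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{Du} S.~Du, X.~Zhai, B.~P\'oczos and A.~Singh. Gradient descent provably optimizes over-parameterized neural networks. \emph{ICLR}, 2019.
\bibitem{GSV} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 2005.
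\bibitem{GBR} C.~Gupta, S.~Balakrishnan and A.~Ramdas. Path length bounds for gradient descent and flow. \emph{JMLR} 22, 2021.
\bibitem{Han} Y.~Han, M.~Razaviyayn and R.~Xu. Neural network-based score estimation in diffusion models: optimization and generalization. \emph{ICLR}, 2024.
\bibitem{HN} B.~Hanin and M.~Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Comm. Math. Phys.} 376, 2020.
\bibitem{Jacot} A.~Jacot, F.~Gabriel and C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{Karras} T.~Karras, M.~Aittala, T.~Aila and S.~Laine. Elucidating the design space of diffusion-based generative models. \emph{NeurIPS}, 2022.
\bibitem{Liu} C.~Liu et al. Better NTK conditioning: a free lunch from (ReLU) nonlinear activation in wide neural networks. arXiv:2305.08813.
\bibitem{Nguyen} Q.~Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. \emph{ICML}, 2021.
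\bibitem{OS} S.~Oymak and M.~Soltanolkotabi. Towards moderate overparameterization: global convergence guarantees for training shallow neural networks. arXiv:1902.04674, 2019.
\bibitem{PSG} A.~Panigrahi, A.~Shetty and N.~Goyal. Effect of activation functions on the training of overparametrized neural nets. \emph{ICLR}, 2020.
\bibitem{RP} G.~Reeves and H.~D. Pfister. Information-theoretic proofs for diffusion sampling. arXiv:2502.02305, 2025.
\bibitem{Song} Y.~Song, J.~Sohl-Dickstein, D.~Kingma, A.~Kumar, S.~Ermon and B.~Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
\bibitem{Stras} S.~Strasman, S.~Surendran and S.~Le Corff. Non-asymptotic convergence of stochastic gradient descent in score-based generative models. arXiv:2607.04775, 2026.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
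\bibitem{Vincent} P.~Vincent. A connection between score matching and denoising autoencoders. \emph{Neural Computation} 23, 2011.
\bibitem{Wain} M.~J. Wainwright. Denoising growth complexity: data geometry and certified schedules for diffusion sampling. arXiv:2607.26285, 2026.
\bibitem{WHT} Y.~Wang, Y.~He and M.~Tao. Evaluating the design space of diffusion-based generative models. \emph{NeurIPS}, 2024. arXiv:2406.12839.
\bibitem{Zhou} J.~Zhou, P.~Wang, Y.~Lei, Y.~Ying and D.-X. Zhou. Optimal rates for generalization of gradient descent methods with deep neural networks. arXiv:2606.06764, 2026.
\bibitem{ZCZG} D.~Zou, Y.~Cao, D.~Zhou and Q.~Gu. Gradient descent optimizes over-parameterized deep ReLU networks. \emph{Machine Learning} 109, 2020.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Conclusions and limitations}\label{app:concl}

\textbf{Conclusions.} The full error bound follows from two properties of the Jacobian near initialization and one entropy identity.

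\textbf{Limitations.} The exponent $C_0$ is large and has not been optimized. We show that some condition like~\eqref{eq:noise} is needed for the printed rate, but not that~\eqref{eq:noise} is sharp. Theorems~\ref{thm:train} and~\ref{thm:full} do not require it. As in~\cite{WHT}, the terms $\epsilon_n$, $\epsilon_{\rm est}$ and $\epsilon_{\rm approx}$ are not estimated.

\section{Proofs for training}\label{app:train}

Let $Q=2nNdL/\tau$. We write $\tO(x)$ for a quantity of norm at most $C(Q\log m)^Cx$, where $C$ does not depend on $C_0$, $h$, the weights $\lambda_j$ or the iteration. Since $m\ge Q^{C_0}$, a term $\tO(m^{-\alpha})$ with fixed $\alpha>0$ is below any fixed negative power of $Q$ once $C_0$ is large.

Index the samples by $a=(i,j)$, and put $X_a=(x_i+\sbar_{t_j}\xi_a,\sbar_{t_j})$ and $V=W_{L+1}$. The forward pass and its \emph{gates} $D_{a,\ell}$ are
\[
q_{a,-1}=X_a,\qquad z_{a,\ell}=W_\ell q_{a,\ell-1},\qquad q_{a,\ell}=(z_{a,\ell})_+,\qquad
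D_{a,\ell}=\operatorname{diag}(\mathbf 1\{z_{a,\ell}>0\}).
\]
For diagonal matrices $D=(D_1,\dots,D_L)$ and $1\le k\le\ell\le L$, define
\[
G_{\ell,k}(\theta,D)=D_\ell W_\ell\cdots D_{k+1}W_{k+1}D_k,\qquad G_{k,k}(\theta,D)=D_k .
\]
The residual $r_a=Vq_{a,L}+\xi_a/\sbar_{t_j}$ has Jacobian
\begin{equation}\label{eq:jac}
J_a(\theta)[U_1,\dots,U_L]=\sum_{k=1}^LV\,G_{L,k}(\theta,D_a)\,U_k\,q_{a,k-1}.
\end{equation}
Stack these into $r(\theta)\in\R^{nNd}$ and $J(\theta)$. Let $\Gamma$ be diagonal, with value $\lambda_j/n$ on the block $(i,j)$. Then $\lem=\frac12r^\top\Gamma r$ and $\nabla\lem=J^\top\Gamma r$. Put
\[
H=J(\theta^{(0)})J(\theta^{(0)})^\top,\qquad \mathcal B=\{\theta:\|\theta-\theta^{(0)}\|\le m^{-2/5}\}.
\]
Lemmas~\ref{lem:forward}, \ref{lem:stable} and~\ref{lem:kernel} below show that, with probability at least $1-CnNe^{-cd}$,
\begin{gather}
\|r_a(\theta^{(0)})\|\lesssim\sqrt d/\tau,\tag{F1}\label{F1}\\
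J(\theta)=J(\theta^{(0)})+\tO(m^{2/5})\quad\text{for all }\theta\in\mathcal B,\tag{F2}\label{F2}\\
H\succeq c\,mL\mu\,I,\qquad \|J_a(\theta^{(0)})\|^2\lesssim mL.\tag{F3}\label{F3}
\end{gather}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
The bound on the initial loss follows from~\eqref{F1}. By~\eqref{F2} and~\eqref{F3}, every average $J'$ of Jacobians at points of $\mathcal B$ satisfies
\begin{equation}\label{eq:twosided}
\|J'^\top u\|^2\gtrsim mL\mu\|u\|^2\ \text{ for all }u,\qquad
\|\Gamma^{1/2}J'\|^2\le\sum_{i,j}\frac{\lambda_j}n\|J'_{ij}\|^2\lesssim mL\Lambda .
\end{equation}
Write $r^k=r(\theta^{(k)})$, $J^k=J(\theta^{(k)})$, $u^k=\Gamma r^k$ and $g^k=(J^k)^\top u^k$. Along a segment in parameter space every preactivation is continuous and piecewise polynomial, so the gates change only finitely often. Integrating over the step gives
\begin{equation}\label{eq:step}
r^{k+1}=r^k-h\bar J^kg^k=(I-hH\Gamma)r^k+\mathcal E^k\,hu^k .
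\end{equation}
Here $\bar J^k$ is the average Jacobian on $[\theta^{(k)},\theta^{(k+1)}]$ and $\mathcal E^k=H-\bar J^k(J^k)^\top$. If both endpoints lie in $\mathcal B$, then $\mathcal E^k=\tO(m^{9/10})$.

\textbf{Step 1: the iterates stay in $\mathcal B$.} Let $A=hH^{1/2}\Gamma H^{1/2}$. For small $c_1$, \eqref{eq:twosided} gives $0\prec A\preceq I$. The matrices
\[
M_k=h\Gamma(I-hH\Gamma)^k=H^{-1/2}A(I-A)^kH^{-1/2}
\]
therefore satisfy
\[
\sum_{k\ge0}\|M_k\|\le\|H^{-1}\|\sum_{k\ge0}\tr\big(A(I-A)^k\big)=\|H^{-1}\|\,nNd=\tO(m^{-1}).
\]
Suppose $\theta^{(0)},\dots,\theta^{(K)}\in\mathcal B$. Unrolling~\eqref{eq:step} gives
\[
hu^k=M_kr^0+\sum_{l<k}M_{k-1-l}\,\mathcal E^l\,hu^l\qquad(k\le K).
\]
Hence $\Sigma=\sum_{k\le K}\|hu^k\|$ obeys $\Sigma\le\tO(m^{-1})+\tO(m^{-1/10})\Sigma$, and so $\Sigma=\tO(m^{-1})$. The path up to $\theta^{(K+1)}$ has length at most $\Sigma\max_{k\le K}\|J^k\|=\tO(m^{-1/2})\le m^{-2/5}$. By induction the whole path lies in $\mathcal B$ and has finite length.

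\textbf{Step 2: descent.} By~\eqref{F2} and~\eqref{eq:twosided}, $\|(\bar J^k-J^k)^\top u^k\|\le\frac14\|g^k\|$. Expanding the square, for small $c_1$,
\begin{align*}
\lem(\theta^{(k+1)})-\lem(\theta^{(k)})
&=-h\ip{(\bar J^k)^\top u^k}{g^k}+\tfrac{h^2}2\|\Gamma^{1/2}\bar J^kg^k\|^2\\
&\le-\tfrac h2\|g^k\|^2\le-c\,hmL\mu\|u^k\|^2 .
\end{align*}
Now $n^2\|u^k\|^2=\sum_{i,j}\lambda_jf(\theta^{(k)};i,j)$. This sum is at least $2n\lambda_{\min}\lem(\theta^{(k)})$. Keeping only the term $(i^*(k),j^*(k))$ shows that it is also at least $2\lambda_{j^*(k)}\lem(\theta^{(k)})/N$. This proves~\eqref{eq:rate}. The iterates converge by Step~1, and their limit has loss zero.
\end{proof}

\subsection{Standard facts}
Besides the Schur product theorem, we use the following~\cite{Ver,DS,CS}.
\begin{itemize}
\item[(G1)] \emph{Bernstein.} Let $Y_1,\dots,Y_m$ be independent, each bounded in modulus by $1$ or by $|gg'|$ for some standard normals $g,g'$. For $0<t\le1$, their average is within $t$ of its mean except with probability $2e^{-cmt^2}$.
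\item[(G2)] \emph{Hanson--Wright.} Let $g,g'$ be independent standard Gaussian vectors, $A$ a fixed matrix and $t\ge1$. Then $|g^\top Ag-\tr A|$ and $|g^\top Ag'|$ are at most $Ct\|A\|_F$ except with probability $4e^{-t}$.
\item[(G3)] A $p\times p'$ standard Gaussian matrix has norm at most $\sqrt p+\sqrt{p'}+t$ except with probability $e^{-t^2/2}$.
\item[(G4)] If $g,g'$ are jointly Gaussian standard normals with correlation $\cos\vartheta$, $\vartheta\in[0,\pi]$, then
\[
2\,\mathbb P(g>0,g'>0)=1-\frac\vartheta\pi,\qquad
2\,\E g_+g'_+=\frac{\sin\vartheta+(\pi-\vartheta)\cos\vartheta}\pi .
\]
\end{itemize}
Each lemma below holds outside an event of probability $CnNe^{-cd}$. When we cite (G1) or (G2) without giving $t$, we condition on the earlier layers and allow failure probability $e^{-d}m^{-2}$. The deviations are then $\tO(m^{-1/2})$ and $\tO(\|A\|_F)$ respectively, and there are at most $m^2$ such uses. By (G3) we may also assume $\|W_\ell\|\lesssim1$ for $1\le\ell\le L$ and $V=\tO(\sqrt m)$. In the rest of this appendix, unprimed network quantities are taken at initialization.

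\subsection{Proofs related to random initialization}

\begin{lemma}[Noise separates the inputs]\label{lem:data}
For all $a\ne b$, we have $\|\xi_a\|\lesssim\sqrt d$, $\|X_a\|\asymp\sqrt d$ and $\sin\angle(X_a,X_b)\gtrsim\tau$.
\end{lemma}
\begin{proof}
Let $a=(i,j)$ and $Y_a=x_i+\sbar_{t_j}\xi_a$. Except with probability $Ce^{-cd}$, we have $\|\xi_a\|\le2\sqrt d$ and $\sbar_T|\ip{\xi_a}{x_i}|\le\frac12\|x_i\|^2$. These give $\|X_a\|\asymp\sqrt d$. Let $\Pi$ project onto the orthogonal complement of $\operatorname{span}(x_i,Y_b)$. It has rank at least $d-2$ and is independent of $\xi_a$. So, except with probability $Ce^{-cd}$,
\[
\operatorname{dist}(X_a,\R X_b)\ge\|\Pi Y_a\|=\sbar_{t_j}\|\Pi\xi_a\|\ge\tau\sqrt d/2 .
\]
The total failure probability is at most $\min\{1,C(nN)^2e^{-cd}\}\le\sqrt C\,nNe^{-cd/2}$.
\end{proof}

From now on, fix inputs that satisfy Lemma~\ref{lem:data}. Let $\vartheta_{ab,\ell}=\angle(q_{a,\ell},q_{b,\ell})$, and define the $nN\times nN$ matrix $\Phi_\ell=(1-\vartheta_{ab,\ell-1}/\pi)_{ab}$. Choose $\zeta=c\tau/L$ so small that $(L+1)\zeta\le\frac12$ and $1-\cos\vartheta_{ab,-1}\ge\zeta^2$ for $a\ne b$.

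\begin{lemma}[Forward pass]\label{lem:forward}
Property~\eqref{F1} holds, and for all $a,b$ and $0\le\ell\le L$:
\begin{itemize}
\item[(i)] $\|q_{a,\ell}\|\asymp\sqrt d$, and $0\le\cos\vartheta_{ab,\ell}\le1-\zeta^2/2$ if $a\ne b$;
\item[(ii)] $\frac2m\tr(D_{a,\ell}D_{b,\ell})=(\Phi_\ell)_{ab}+\tO(m^{-1/2})$;
\item[(iii)] at most $\tO(m^{3/4})$ coordinates of $z_{a,\ell}$ lie in $[-m^{-3/4},m^{-3/4}]$.
\end{itemize}
\end{lemma}
\begin{proof}
Define $\varphi$ on $[0,2]$ by $1-\varphi(1-\cos\vartheta)=(\sin\vartheta+(\pi-\vartheta)\cos\vartheta)/\pi$, and let $y_\ell=1-\cos\vartheta_{ab,\ell}$. By (G1) and (G4),
\[
\ip{q_{a,\ell}}{q_{b,\ell}}=\|q_{a,\ell-1}\|\,\|q_{b,\ell-1}\|\big(1-\varphi(y_{\ell-1})+\tO(m^{-1/2})\big).
\]
Since $\varphi(0)=0$, the case $a=b$ shows that each layer multiplies norms by $1+\tO(m^{-1/2})$. This gives the norm bound, and also
\begin{equation}\label{eq:angle}
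y_\ell=\varphi(y_{\ell-1})+\tO(m^{-1/2}).
\end{equation}
At $y=1-\cos\vartheta$ we have $y\ge2\vartheta^2/\pi^2$, so $\varphi'(y)=1-\vartheta/\pi\ge1-\sqrt{y/2}$. Hence $\varphi$ is nondecreasing and $\varphi(y)\ge y(1-\zeta/\sqrt2)$ for $y\le\zeta^2$. The error in~\eqref{eq:angle} is below $\zeta^3/10$. For $a\ne b$, induction therefore gives $y_\ell\ge\zeta^2(1-\zeta)^{\ell+1}\ge\zeta^2/2$. The cosine is nonnegative because both vectors have nonnegative entries.

Part (ii) is (G1) with (G4). For (iii), given the earlier layers, the coordinates of $z_{a,\ell}$ are independent Gaussians with density $O(\sqrt m)$. Each lies in the interval with probability $O(m^{-1/4})$, and (G1) applies. Finally, $V$ is independent of $q_{a,L}$, so $\|Vq_{a,L}\|\lesssim\sqrt d$ by (G3). With Lemma~\ref{lem:data} this gives~\eqref{F1}.
\end{proof}

\subsection{Proofs related to perturbation}
The next two lemmas hold for every sample $a$, and we drop that index. Call a tuple of diagonal matrices $D'=(D'_1,\dots,D'_L)$ \emph{admissible} if its entries lie in $[0,1]$ and each $D'_\ell$ differs from $D_\ell$ in at most $m^{4/5}$ places.

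\begin{lemma}[Flipping gates]\label{lem:flip}
For all admissible $D'$, all $\theta'\in\mathcal B$ and all $k\le\ell$,
\[
\|G_{\ell,k}(\theta',D')\|\lesssim L,\qquad
VG_{L,k}(\theta',D')=VG_{L,k}(\theta^{(0)},D)+\tO(m^{2/5}).
\]
\end{lemma}
\begin{proof}
First let $\theta'=\theta^{(0)}$. The matrix $G_{\ell,k}$ is affine in each diagonal entry of $D'$, so by convexity of norms we may take all entries in $\{0,1\}$. Then $D'_\ell$ arises from $D_\ell$ by flipping the gates in a set $F_\ell$. There are $\exp(\tO(m^{4/5}))$ choices of $(F_1,\dots,F_L)$. For a fixed choice, $D'_\ell$ is a function of $W_0,\dots,W_\ell$.

\textbf{Step 1: symmetry.} Condition on $W_0,\dots,W_{\ell-1}$, and let $v$ be a vector determined by them. By Lemma~\ref{lem:forward} we need only consider $q_{\ell-1}\ne0$. A row $w$ of $W_\ell$ contributes to $\|D'_\ell W_\ell v\|^2$ either
\[
\ip wv^2\,\mathbf 1\{\ip w{q_{\ell-1}}>0\}\qquad\text{or}\qquad \ip wv^2\,\mathbf 1\{\ip w{q_{\ell-1}}\le0\}.
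\]
The map $w\mapsto-w$ exchanges the two almost surely, so both have mean $\|v\|^2/m$. By (G1), $\|D'_\ell W_\ell v\|^2\le(1+1/L)\|v\|^2$ except with probability $2e^{-cm/L^2}$. Iterating, a fixed unit vector $v$ has $\|G_{\ell,k}v\|\le2$ except with probability $2Le^{-cm/L^2}$.

Split the coordinates into $B=\lceil C_1L^2\rceil$ blocks of size at most $2m/B$. The unit sphere of each block has a $\frac12$-net with at most $5^{2m/B}$ points. For large $C_1$, a union bound covers all net points, flip sets, samples and pairs $k\le\ell$. So $G_{\ell,k}$ has norm at most $4$ on each block, and $\|G_{\ell,k}\|\le4\sqrt B\lesssim L$ by Cauchy--Schwarz.

\textbf{Step 2: low rank.} Flipping one gate changes $G_{L,k}$ by a matrix of rank at most one. Thus $Z=G_{L,k}(\theta^{(0)},D')-G_{L,k}(\theta^{(0)},D)$ has rank at most $Lm^{4/5}$. For fixed flip sets, $Z$ is independent of $V$. Applying (G3) to $V$ restricted to the range of $Z$ gives
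\[
\|VZ\|\le d^{-1/2}\big(\sqrt d+\sqrt L\,m^{2/5}+t\big)\|Z\|
\]
except with probability $e^{-t^2/2}$. Some $t=\tO(m^{2/5})$ pays for the union bound, and $\|Z\|\lesssim L$ by Step~1.

\textbf{Step 3: moving the weights.} For $\theta'\in\mathcal B$, write $W'_\ell=W_\ell+U_\ell$ and expand the product. A term with $p$ factors $U_\ell$ has $p+1$ other factors, each bounded in Step~1. Hence
\[
\|G_{\ell,k}(\theta',D')-G_{\ell,k}(\theta^{(0)},D')\|\le CL\big((1+CLm^{-2/5})^L-1\big)=\tO(m^{-2/5}).
\]
Since $V=\tO(\sqrt m)$, both claims follow.
\end{proof}

\begin{lemma}[Stability of the Jacobian]\label{lem:stable}
Property~\eqref{F2} holds.
\end{lemma}
\begin{proof}
Let primes denote the forward pass at $\theta'\in\mathcal B$, with $W'_\ell=W_\ell+U_\ell$. Taking secant slopes of ReLU, we have $q'_\ell-q_\ell=\hat D_\ell(z'_\ell-z_\ell)$. Here $\hat D_\ell$ is diagonal, has entries in $[0,1]$, and agrees with $D_\ell$ wherever $D'_\ell$ does. Since $q'_0=q_0$,
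\[
z'_\ell-z_\ell=W'_\ell(q'_{\ell-1}-q_{\ell-1})+U_\ell q_{\ell-1},\qquad
q'_\ell-q_\ell=\sum_{k=1}^\ell G_{\ell,k}(\theta',\hat D)\,U_kq_{k-1}.
\]
Suppose that at most $m^{4/5}$ gates change in each layer below $\ell$. Lemma~\ref{lem:flip} then bounds $\|q'_{\ell-1}-q_{\ell-1}\|$, and hence $\|z'_\ell-z_\ell\|$, by $CL^2\sqrt d\,m^{-2/5}$, with $C$ independent of $\ell$. A gate in layer $\ell$ can change only if its preactivation starts within $m^{-3/4}$ of zero or moves by more than $m^{-3/4}$. By Lemma~\ref{lem:forward}(iii), the number of changes is at most
\[
\tO(m^{3/4})+m^{3/2}\|z'_\ell-z_\ell\|^2=\tO(m^{3/4})\le m^{4/5}.
\]
By induction, $D'$ is admissible and $q'_\ell=q_\ell+\tO(m^{-2/5})$ for all $\ell$. Insert this and Lemma~\ref{lem:flip} into~\eqref{eq:jac}.
\end{proof}

\subsection{Proof of the lower bound at initialization}

\begin{lemma}[Tangent kernel]\label{lem:kernel}
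Let $R_\ell=(\ip{q_{a,\ell}}{q_{b,\ell}})_{ab}$. Then
\begin{equation}\label{eq:kernel}
H=\frac m{2d}\,\Theta\otimes I_d+\tO(\sqrt m),\qquad
\Theta=\sum_{k=1}^LR_{k-1}\circ\Phi_k\circ\dots\circ\Phi_L ,
\end{equation}
and property~\eqref{F3} holds.
\end{lemma}
\begin{proof}
\textbf{Step 1: the formula.} Fix $a,b$ and let $A_{\ell,k}=G_{\ell,k}(\theta^{(0)},D_a)\,G_{\ell,k}(\theta^{(0)},D_b)^\top$. By~\eqref{eq:jac}, the $(a,b)$ block of $H$ is $\sum_k(R_{k-1})_{ab}\,VA_{L,k}V^\top$. Lemma~\ref{lem:flip} gives $\|A_{\ell,k}\|_F=\tO(\sqrt m)$ and $\tr A_{\ell,k}=\tO(m)$.

For $\ell>k$, the matrix $A_{\ell-1,k}$ is independent of $W_\ell$. By (G2), \emph{every} row $w_p$ of $W_\ell$ satisfies $w_p^\top A_{\ell-1,k}w_p=\frac2m(\tr A_{\ell-1,k}+\tO(\sqrt m))$. So it does not matter which rows the gates select. Using Lemma~\ref{lem:forward}(ii),
\[
\tr A_{\ell,k}=\sum_{p=1}^m(D_{a,\ell}D_{b,\ell})_{pp}\,w_p^\top A_{\ell-1,k}w_p
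=(\Phi_\ell)_{ab}\tr A_{\ell-1,k}+\tO(\sqrt m).
\]
The recursion starts from $\tr A_{k,k}=\frac m2(\Phi_k)_{ab}+\tO(\sqrt m)$. Its errors at most add, since $0\le(\Phi_\ell)_{ab}\le1$. Applying (G2) to the rows of $V$ gives $VA_{L,k}V^\top=\frac1d(\tr A_{L,k})I_d+\tO(\sqrt m)$. This proves~\eqref{eq:kernel}.

\textbf{Step 2: one layer.} For $\ell\ge1$, let $\rho=(\cos\vartheta_{ab,\ell-1})_{ab}\succeq0$. The arcsine series gives
\[
\Phi_\ell=\tfrac12\mathbf 1\mathbf 1^\top+\sum_{p\ge0}\alpha_p\,\rho^{\circ(2p+1)},\qquad \alpha_p\asymp(p+1)^{-3/2}.
\]
Every term is positive semidefinite by Schur's theorem. For $p\ge p_0=\zeta^{-2}\log(2nN)$, Lemma~\ref{lem:forward}(i) puts the off-diagonal entries of $\rho^{\circ(2p+1)}$ in $[0,1/(2nN)]$, so $\rho^{\circ(2p+1)}\succeq\frac12I$. Summing over $p\ge p_0$ gives $\Phi_\ell\succeq cp_0^{-1/2}I$. That is, $\Phi_\ell\succeq\nu I$ with $\nu=c'\mu/L$, and we may assume $L\nu\le1$.

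\textbf{Step 3: all layers.} Let $p=L-k+1$. The matrix $(\Phi_k-\nu I)\circ\dots\circ(\Phi_L-\nu I)$ is positive semidefinite. It differs from $\Phi_k\circ\dots\circ\Phi_L$ only on the diagonal, where it has $(1-\nu)^p$ in place of $1$. Hence
\[
\Phi_k\circ\dots\circ\Phi_L\succeq\big(1-(1-\nu)^p\big)I\succeq\tfrac12p\nu I .
\]
The matrix $R_{k-1}$ is positive semidefinite with diagonal $\asymp d$. Applying Schur's theorem again and summing over $k$ gives $\Theta\succeq c\,dL^2\nu I\succeq c''dL\mu I$. Also $\Theta_{aa}\asymp dL$. Now~\eqref{F3} follows from~\eqref{eq:kernel}.
\end{proof}

\section{Proofs for sampling}\label{app:sample}

For $s>0$, let $\mathcal H(s)$ be the differential entropy of $X_0+\sqrt s\,\xi$. It is finite, because the density is bounded and has finite second moment. Let $\mathcal I(s)$ be the mean squared norm of the score of $X_0+\sqrt s\,\xi$. We use de Bruijn's identity: under Assumption~\ref{as:moment}, $\mathcal H(s')-\mathcal H(s)=\frac12\int_s^{s'}\mathcal I$ for $0<s<s'$ (see~\cite{GSV}).

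\begin{proof}[Proof of Theorem~\ref{thm:sample}]
We may assume that every $\varepsilon_j$ is finite.

\textbf{Step 1: the error of one step.} Put $Z_j=X_{t_j}$, $U=Z_j-Z_{j-1}$ and $S=S(\theta;t_j,Z_j)$. Let $\phi$ be the density of $\mathcal N(0,\Delta_jI)$. By Bayes' rule, the true density of the transition from $Z_j$ to $Z_{j-1}$ is $p_{t_{j-1}}(Z_{j-1})\phi(U)/p_{t_j}(Z_j)$. The sampler~\eqref{eq:sampler} gives that transition the density $\phi(U+\Delta_jS)$. The expected logarithm of their ratio is
\[
\mathcal H(s_j)-\mathcal H(s_{j-1})+\E\ip US+\frac{\Delta_j}2\E\|S\|^2
=\frac{\Delta_j}2\varepsilon_j^2+\frac12\int_{s_{j-1}}^{s_j}\big(\mathcal I(s)-\mathcal I(s_j)\big)ds,
\]
by de Bruijn's identity and Tweedie's formula $\E[U\mid Z_j]=-\Delta_j\nabla\log p_{t_j}(Z_j)$. Convexity gives $\KL(p_T\,|\,\mathcal N(0,s_NI))\le\mm/(2s_N)$. Both chains are Markov, so the chain rule and data processing yield
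\begin{equation}\label{eq:chain}
\KL(p_\delta\,|\,q_{T-\delta})\le E_I+E_S+\frac12\sum_{j=1}^N\int_{s_{j-1}}^{s_j}\big(\mathcal I(s)-\mathcal I(s_j)\big)ds .
\end{equation}

\textbf{Step 2: summation.} Let $M(s)=\E\|X_0-\E[X_0\mid X_0+\sqrt s\,\xi]\|^2$. Tweedie's formula and orthogonality give $\mathcal I(s)=d/s-M(s)/s^2$. Adding independent noise cannot improve estimation, so $M$ is nondecreasing. Using $y-1+e^{-y}\le y^2/2$ at $y=\log(s_j/s_{j-1})$, the $j$th integral is at most
\[
\frac d2\log^2\frac{s_j}{s_{j-1}}+\frac{\Delta_j}{s_j^2}M(s_j)-\frac{\Delta_j}{s_{j-1}s_j}M(s_{j-1}).
\]
Since $\Delta_j/s_j^2-\Delta_{j+1}/(s_js_{j+1})=\kappa_j$, the last term of~\eqref{eq:chain} is at most
\[
\frac d4\sum_{j=1}^N\log^2\frac{s_j}{s_{j-1}}+\frac{\Delta_N}{2s_N^2}M(s_N)+\frac12\sum_{j=1}^{N-1}\kappa_jM(s_j).
\]
For the first sum, apply Cauchy--Schwarz to $\log(s_j/s_{j-1})=2\int_{t_{j-1}}^{t_j}\sigma_t^2/\sbar_t^2\,dt$. For the other terms, the estimators $0$ and $X_0+\sqrt s\,\xi$ show that $0\le M(s)\le\min(\mm,ds)\le2(\mm+d)(1-e^{-s})$. The total is at most $E_D$.
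\end{proof}

\section{Full error analysis}\label{app:full}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Theorem~\ref{thm:train} gives
\begin{equation}\label{eq:exp}
\lem(\theta^{(K)})\le\frac{Cd\Lambda}{\tau^2}\exp\Big(-\frac{c_2\,hK\,mL\mu\lambda_{\min}}n\Big),
\end{equation}
so~\eqref{eq:K} suffices. By~\eqref{eq:vincent}, $E_S\le\max_j(\Delta_j/\lambda_j)\,(\lpop(\theta^{(K)})+\bar C)$. We split the last factor as in~\cite{WHT}. Since $\lem(\theta^*)=0$,
\begin{align*}
\lpop(\theta^{(K)})+\bar C={}&\lem(\theta^{(K)})+\big[\lpop(\theta^{(K)})-\lem(\theta^{(K)})+\lem(\theta^*)-\lpop(\theta^*)\big]\\
&+\big[\lpop(\theta^*)-\lpop(\theta_{\mathcal F})\big]+\big[\lpop(\theta_{\mathcal F})+\bar C\big].
\end{align*}
This is at most $\epsilon_{\rm train}+\epsilon_n+\epsilon_{\rm est}+\epsilon_{\rm approx}$. Now apply Theorem~\ref{thm:sample}.
\end{proof}

\section{Proofs for Section~\ref{sec:compare}}\label{app:compare}

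\begin{proof}[Proof of Corollary~\ref{cor:printed}]
Condition~\eqref{eq:noise} says that $\mu\gtrsim d^{(a_0-1)/2}/(nN)$. So~\eqref{eq:rate} implies~\eqref{eq:printed}. It also gives $1/\tau\lesssim nN\sqrt d$, which bounds the width. If $\Lambda\lesssim N$, the prefactor in~\eqref{eq:exp} is $O(d^2(nN)^3)$. When $hK\ge Ch_\star K_\star$, the exponent has modulus at least $cC\,nN\log(d/\epsilon_{\rm train})$. Under the last set of hypotheses it has modulus at least $cK\mu/(nN)\ge c'C\log(2nN)\log(d/\epsilon_{\rm train})$. For large $C$, either bound suffices.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
In parts 1--3, take $d$ large and then $m$ large, and work on the event of Appendix~\ref{app:train}.

\textbf{1.} Take $\lambda_j=1$, $\tau\asymp1$ and $h\asymp nN/m$. The first step has length $\tO(m^{-1/2})$, so it stays in $\mathcal B$. By~\eqref{eq:step} and~\eqref{F3}, $\|r^1\|\ge(cNL\mu-1)\|r^0\|$. The loss therefore increases when $NL/\sqrt{\log(2nN)}$ is large.

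\textbf{2.} Take $n=L=1$, $N=3$, $\lambda_j=1$ and noise levels $(\tau,2\tau,1)$. Each factor in~\eqref{eq:printed} is $1-\alpha hm$, where $\alpha=C_5d^{(a_0-1)/2}/9$ does not depend on $\tau$. Suppose~\eqref{eq:printed} holds up to step $K\ge1$. Then $\alpha hm\le1$ and $h\sum_{k<K}\|r^k\|\le2\|r^0\|/(\alpha m)$. By induction the path stays in $\mathcal B$ and has length $O(\|r^0\|/(\alpha\sqrt m))$.

The first two inputs are at distance $O(\tau\sqrt d)$. By~\eqref{eq:angle} and $\varphi(y)\le y$, we have $\vartheta_{12,0}=O(\tau)$. Thus
\[
\Theta_{11}+\Theta_{22}-2\Theta_{12}=\|q_{1,0}-q_{2,0}\|^2+\tfrac2\pi\vartheta_{12,0}\ip{q_{1,0}}{q_{2,0}}=O(d\tau).
\]
By~\eqref{eq:kernel} and~\eqref{F2}, $\|J_1-J_2\|\lesssim\sqrt{m\tau}$ on $\mathcal B$. So $r_1-r_2$ moves by $O(\sqrt\tau\,\|r^0\|/\alpha)$ in total. But $r_1^0-r_2^0=(\xi_1-\xi_2/2)/\tau+O(\sqrt d)$ has norm $\gtrsim\|r^0\|$ for small $\tau$, except with probability $Ce^{-cd}$. If $\tau\le c\alpha^2$, it follows that $\|r^K\|\gtrsim\|r^0\|$. This contradicts~\eqref{eq:printed} once $\alpha hmK$ exceeds a constant.

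\textbf{3.} Take $n=L=1$, $N=2$, weights $(\eta,1)$ and noise levels $(\tau,1)$, with $\tau$ a small constant. Then $\|r_2^0\|\lesssim\sqrt d$, and $\|r_1^0\|\gtrsim\sqrt d/\tau$ except with probability $Ce^{-cd}$. By~\eqref{eq:step} and~\eqref{eq:kernel},
\[
\|r_2^{k+1}\|\le(1-chm)\|r_2^k\|+Chm\eta\|r_1^k\|,\qquad
\|r_1^{k+1}-r_1^k\|\le Chm\big(\eta\|r_1^k\|+\|r_2^k\|\big).
\]
Summing both and using $hm\lesssim1$ gives $\|r_1^K-r_1^0\|\lesssim\sqrt d+K\eta\max_{k<K}\|r_1^k\|$. By induction, $\|r_1^K-r_1^0\|\le\frac12\|r_1^0\|$ for all $K\le c/\eta$, so the loss remains $\gtrsim\eta$. Take $\epsilon_{\rm train}=\eta^2$ and let $\eta\to0$. Then $K_\star$ grows only like $\log(1/\eta)$.

\textbf{4.} Take $\sbar_t^2=t$, $(t_0,t_1,t_2)=(0.9,1,10)$ and the exact score. Then $E_S=0$ and $\kappa_1=-0.8$. The coefficient of $\mm$ in the signed bound is $0.1+0.045-0.8(1-e^{-1})<0$. The bound is therefore negative when $\mm/d$ is large.
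\end{proof}

\end{document}
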